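\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Lo}{\mathcal L}
\newcommand{\reals}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\Rq}{\mathsf R}
\newcommand{\Dq}{\mathsf{Det}}
\newcommand{\ind}[1]{\mathbf 1[#1]}

\title{A Characterization of Black-box Certification\\ and Its Connection to Proper Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

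\begin{document}
\maketitle

\begin{abstract}
We determine when the adversarial robustness of a black-box classifier from a VC-class can be certified with a bounded number of label queries, in the model of Ashtiani, Pathak and Urner. Witness sets, which were known to be sufficient, are also necessary. Over a class of VC-dimension $d$, every randomized certifier with $q$ queries can be made deterministic with $O(dq\log^3 q)$ queries, which is optimal up to the logarithms.

We then prove an equivalence between certification and learning. The finite subclasses of a VC-class $\cH$ can be certified within a common budget if and only if every VC-class that looks like $\cH$ around each point is properly robustly learnable. One combinatorial parameter governs both properties, and for fixed $d$ its logarithm is the overhead in sample complexity.

Finally, for halfspaces under an arbitrary norm, the best product of query budget and tolerance equals, up to absolute constants, the distortion with which the dual norm embeds into $L_{1/2}$.
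\end{abstract}

\section{Introduction}

A user who obtains a classifier from someone else can often do no more than submit inputs and read labels. This suffices to measure accuracy, at one query per test point. Adversarial robustness is a statement about a whole neighborhood of each test point, so it can only be measured under a promise that the classifier belongs to some class $\cH$.

\citet{APU20} formalized this task as \emph{black-box certification} and raised two questions. For which classes and perturbation types is it possible? And how does the query complexity of a certifier, or of an adversary, relate to the sample complexity of robust learning? They gave a sufficient condition in each case. Certification is possible if every point has a \emph{witness set} of bounded size, that is, a fixed set of queries whose labels reveal whether the point is robust. Robust learning needs few samples if the class is properly compressible and has a query-efficient adversary that never fails and only queries inside the perturbation sets.

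We answer both questions for classes of finite VC-dimension, with and without tolerance. For the first, we show that witness sets are necessary, even for adaptive and randomized certifiers. We also determine, up to logarithmic factors, how many queries randomization can save.

For the second question, the relevant learners are the proper ones, since improper learners are now known to achieve the standard VC rates for every perturbation type \citep{Montasser26,HS26}. We show that any certifier with few queries implies that robust empirical risk minimization succeeds with few samples. The literal converse is false: halfplanes are robustly learnable under Euclidean perturbations, but they are not certifiable. The reason is that certification concerns one point at a time, while learning can exploit relations between different points. So we regard $\cH$ as a promise on how a classifier looks around each point, and ask whether \emph{every} VC-class that keeps this promise is properly robustly learnable. This holds exactly when the finite subclasses of $\cH$ can be certified within a common budget. In particular, every obstacle to such certification can be turned into a counterexample to proper learning.

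These general bounds depend on the VC-dimension, which for halfspaces grows with the dimension of the space. For halfspaces we therefore also determine the norms that admit certification with a budget and a tolerance independent of the dimension.

\subsection{Related work}

\citet{APU20} introduced exact and tolerant certification and witness sets. They showed that deterministic certifiers fail for halfplanes under Euclidean perturbations, and left the randomized case open. The query complexity of attacks is studied by \citet{LM05}, \citet{Nelson12} and \citet{GU21}.

\citet{MHS19} constructed a class of VC-dimension one that is not properly robustly learnable. Our lower bound for learning generalizes their construction. Proper learning is known to be possible for perturbation sets of bounded size \citep{AKM22} and, in the tolerant model of \citet{APU23}, for geometrically regular classes \citep{BHKYC23}. We know of no earlier result that derives hardness of learning from hardness of certification.

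Our parameter is a relative of the star number of \citet{HY15}. The proof that it controls witness sets follows the duality argument of \citet{AK92}. Qualitatively, that step is the $(p,q)$-theorem of \citet{Matousek04} for VC-classes. We include a direct proof because we need an exponent independent of the VC-dimension.

The standard way to derandomize a computation on infinitely many inputs is to take a majority over a fixed set of seeds \citep{MadH85,CKKLW95}. For linear decision trees of depth $q$ on $\reals^n$, \citet{MadH85} obtains depth $O(nq^2)$, and the same approach gives $O(dq^2)$ in our setting. Our simulation is nearly linear in $q$. Its pattern of recursive checks is borrowed from interactive coding \citep{Schulman92}.

Our theorem on halfspaces is a query analogue of the theorem of \citet{AKR18} that a norm has small sketches only if it embeds into $L_p$ for $p<1$. Their theorem does not apply directly, since a halfspace query compares two real numbers and cannot be simulated with constant communication. We give a different, self-contained proof. The matching certifier uses stable noise as in \citet{Indyk06}. For the Euclidean norm, it is well known that the response of a halfspace to Gaussian noise determines the distance to its boundary \citep{CRK19}.

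\subsection{Outline and summary of contributions}

{\bf Problem setup.} Section~\ref{s:setup} recalls the model and reduces certification to a test at a single point.

\medskip\noindent
{\bf Certification of VC-classes.} In Section~\ref{s:vc} we show that a VC-class is certifiable if and only if it has witness sets of bounded size (Thm.~\ref{thm:witness}). Randomization saves at most a factor $O(d\log^3 q)$ in queries (Thm.~\ref{thm:derand}), and it can save a factor $\Omega(d)$ (Obs.~\ref{obs:tight}). We introduce \emph{margin stars} and show that they are the only obstacle to small witness sets in finite subclasses (Thm.~\ref{thm:star}). We also settle the randomized case for halfplanes (Obs.~\ref{obs:plane}).

\medskip\noindent
{\bf Halfspaces under an arbitrary norm.} In Section~\ref{s:norms} we characterize the best product of budget and tolerance, and show that adding independent noise to the test point attains it (Thm.~\ref{thm:norms}). Among the $\ell_p$ norms, dimension-free certification is possible exactly for $p\ge2$ (Cor.~\ref{cor:lp}).

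\medskip\noindent
{\bf Connecting certification and PAC-learnability.} In Section~\ref{s:learning} we show that certifiers yield proper learners (Thm.~\ref{thm:upper}) and that margin stars yield lower bounds for all proper learners (Thm.~\ref{thm:lower}). Together they give our main result, the equivalence in Theorem~\ref{thm:main}.

\medskip\noindent
Two proofs are only sketched in the text and appear in full in the appendix.

\section{Setup and Definitions}\label{s:setup}

Let $\cH\subseteq\{0,1\}^X$ be a hypothesis class. Unless stated otherwise, $d=\vc(\cH)$ satisfies $1\le d<\infty$. We fix two perturbation types $\U,\V:X\to2^X$ with $x\in\U(x)\subseteq\V(x)$ for all $x$. The case $\U=\V$ is the exact setting, and the general case is the tolerant setting. The robust loss is
\[
\ell^{\U}(h,x,y)=\ind{\exists z\in\U(x):h(z)\ne y}.
\]
We write $\Lo^\U_P(h)$ for its mean under a distribution $P$, and $\Lo^\U_S(h)$ for its mean over a labeled sample $S$.

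\begin{definition}[Certifiability; \citealp{APU20}]
The class $\cH$ is \emph{certifiable} if for all $\epsilon,\delta\in(0,1)$ there are a sample size $m$, a query budget, and a possibly randomized algorithm with the following property. For every $P$ and every $h\in\cH$, given $S\sim P^m$ and label queries to $h$ within the budget, the algorithm outputs a number in $[\Lo^\U_P(h)-\epsilon,\ \Lo^\V_P(h)+\epsilon]$ with probability at least $1-\delta$.
\end{definition}

Queries may be adaptive and may lie anywhere in $X$. We count only queries, not computation. At a point $x$, the \emph{robust} and the \emph{vulnerable} hypotheses are
\[
\cH^0_x=\{h\in\cH: h\text{ is constant on }\V(x)\},\qquad
\cH^1_x=\{h\in\cH: h\text{ is not constant on }\U(x)\}.
\]
We call $(h^0,h^1)\in\cH^0_x\times\cH^1_x$ a \emph{critical pair} at $x$. A point $z$ \emph{separates} the pair if $h^0(z)\ne h^1(z)$.

\begin{definition}[Tests and witness sets]
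A \emph{test} at $x$ is a random decision tree of label queries that, for $b\in\{0,1\}$ and $h\in\cH^b_x$, outputs $b$ with probability at least $2/3$. A \emph{witness set} at $x$ is a set that contains a separating point for every critical pair at $x$.

We write $\Rq(\cH)$, $\Dq(\cH)$ and $w(\cH)$ for the supremum over $x$ of, respectively, the least depth of a test, the least depth of a deterministic test, and the least size of a witness set.
\end{definition}

For $\U=\V$ these are the witness sets of \citet{APU20}. Querying a witness set is a deterministic test, so $\Rq(\cH)\le\Dq(\cH)\le w(\cH)$.

\begin{observation}\label{obs:pointwise}
$\cH$ is certifiable if and only if $\Rq(\cH)<\infty$.
\end{observation}

\begin{proof}
Given a certifier, query $y=h(x)$ and run the certifier with $\epsilon=\delta=1/3$ on copies of $(x,y)$. Comparing its output with $1/2$ is a test at $x$.

Conversely, take $m=O(\epsilon^{-2}\log(2/\delta))$ examples. At each one, query the label and take the majority of $O(\log(2m/\delta))$ runs of the test. With probability at least $1-\delta/2$, the fraction of examples that are misclassified or flagged lies between $\Lo^\U_S(h)$ and $\Lo^\V_S(h)$. Now apply Hoeffding's inequality to these two means.
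\end{proof}

\begin{definition}[Proper robust learning; \citealp{MHS19,APU23}]
A class $\cG$ is \emph{properly robustly learnable} if some learner, given a number of examples that depends only on $\epsilon$ and $\delta$, outputs $\hat g\in\cG$ such that
\[
\Lo^\U_P(\hat g)\le\inf_{g\in\cG}\Lo^\V_P(g)+\epsilon
\]
with probability at least $1-\delta$, for every $P$. In the \emph{realizable case} this is required only when some $g\in\cG$ has $\Lo^\V_P(g)=0$. A \emph{robust ERM} is a learner that minimizes $\Lo^\V_S$ over $\cG$.
\end{definition}

\paragraph{Tools.} We use the following standard facts about a class of VC-dimension at most $k$.
\begin{itemize}
\item \emph{Sauer's lemma.} The class has at most $(m+1)^k$ patterns on $m$ points, and at most $(em/k)^k$ if $m\ge k$.
\item \emph{Duality} \citep{Assouad83}. The dual class has VC-dimension less than $2^{k+1}$.
\item \emph{Nets} \citep{HW87,BEHW89}. For every distribution $\nu$ on $X$ and every $\eta\in(0,1]$ there is a set of $O(\frac k\eta\log\frac2\eta)$ points such that any $g,h$ in the class that agree on it satisfy $\nu(g\ne h)<\eta$. We call this set an \emph{$\eta$-net for $\nu$}.
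\item \emph{Rademacher averages} \citep[Section~8.3]{Vershynin18}. The Rademacher average of the class on any $m$ points is $O(\sqrt{k/m})$.
\end{itemize}
As is customary, we assume that losses and random queries are measurable and that classes are well-behaved in the sense of \citet{BEHW89}. All hidden constants are absolute.

\section{Black-box Certification of VC Classes}\label{s:vc}

\subsection{Witness sets are necessary}

\begin{theorem}\label{thm:witness}
If $\Rq(\cH)\le q$, then $w(\cH)=O(dq2^q)$. Hence a VC-class is certifiable if and only if $w(\cH)<\infty$.
\end{theorem}

\begin{proof}
If $q=0$, there are no critical pairs. Otherwise fix $x$, and pad the trees of a test at $x$ to complete binary trees of depth $q$. Let $\nu$ be the distribution of the query at a uniformly chosen inner node of the random tree.

The two members of a critical pair receive different outputs with probability at least $1/3$. When they do, some node of the tree separates them. So every critical pair satisfies $\nu(h^0\ne h^1)\ge2^{-q}/3$, and a $(2^{-q}/3)$-net for $\nu$ is a witness set. The second claim follows from Observation~\ref{obs:pointwise}.
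\end{proof}

\subsection{The power of randomized certifiers}

Theorem~\ref{thm:witness} removes both randomness and adaptivity, at an exponential cost. Removing only the randomness is much cheaper. The idea is to simulate all trees of the test at once, predicting most of their queries instead of asking them. To keep wrong predictions from accumulating, we check them at every scale.

\begin{theorem}\label{thm:derand}
Let $T$ be a random decision tree of depth at most $q\ge1$, with known distribution. There is a deterministic algorithm that makes $O(dq\log^3(2q))$ queries to any $h\in\cH$ and then names a leaf in every tree, such that with probability at least $0.9$ over $T$ the named leaf is the one reached by $h$. In particular, $\Rq(\cH)\le q$ implies $\Dq(\cH)=O(dq\log^3(2q))$.
\end{theorem}

\begin{proof}
Choose $J$ with $2q\le2^J<4q$ and put $\eta=1/(100J)$. Extend every tree below its leaves by dummy queries, so that it never ends. A downward path in a tree asserts a label for each query along it. Call the path \emph{false} if $h$ contradicts one of these assertions.

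Let $\mathrm{Fit}(\nu,\theta)$ query $h$ on a $\theta$-net for $\nu$ and return some $g\in\cH$ consistent with the answers. Then $\nu(g\ne h)<\theta$.

For $0\le j\le J$ we define a procedure $A_j$. Its input is a starting node in every tree, which need not be a node that $h$ reaches. Its output is a path $\pi(T)$ of length at most $2^j$ from that node. For every input it will satisfy
\begin{equation}\label{eq:inv}
\Pr_T[\pi(T)\text{ is false}]\le\eta,\qquad \Ex_T|\pi(T)|\ge(1-3\eta j)2^j.
\end{equation}

For $A_0$, let $\nu$ be the distribution of the query at the starting node. Compute $g=\mathrm{Fit}(\nu,\eta)$ and take one step in every tree according to $g$. This satisfies \eqref{eq:inv}.

For $j\ge1$, the procedure $A_j$ has three steps.
\begin{enumerate}
\item Run $A_{j-1}$, then run it again from the endpoints. Let $\pi'(T)$ be the concatenated path.
\item Let $\nu$ be the distribution of the $i$-th query on $\pi'(T)$, where $i$ is uniform in $[2^j]$ and a fixed dummy point is used if the path is shorter than $i$. Compute $g=\mathrm{Fit}(\nu,\eta2^{-j})$.
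\item Let $\pi(T)=\pi'(T)$ if $g$ agrees with all assertions of $\pi'(T)$. Otherwise discard the path and let $\pi(T)$ be empty.
\end{enumerate}
Let $E$ be the event that $g$ and $h$ differ on some query of $\pi'(T)$. A union bound over $i$ gives $\Pr[E]\le\eta$. A returned path can be false only on $E$, which proves the first part of \eqref{eq:inv}. A path is discarded only on $E$ or when one of its two halves is false. This has probability at most $3\eta$, so
\[
\Ex|\pi(T)|\ge2\,(1-3\eta(j-1))\,2^{j-1}-3\eta2^j=(1-3\eta j)2^j .
\]

Now run $A_J$ from the roots. We have $\Ex[2^J-|\pi(T)|]\le0.03\cdot2^J$, so Markov's inequality gives $\Pr[|\pi(T)|<q]\le0.06$. Thus with probability at least $0.93$ the path is not false and has length at least $q$. It then passes through the leaf reached by $h$. We name the leaf on the path, or any leaf if there is none.

There are $2^{J-j}$ calls to $A_j$. Apart from its recursive calls, each makes $O(d\,2^j\eta^{-1}\log(2^{j+1}/\eta))=O(d\,2^jJ^2)$ queries. The total is $O(dqJ^3)$.

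If $T$ is a test, the named leaves carry the correct output with probability at least $2/3-0.1>1/2$. Their weighted majority is therefore a deterministic test.
\end{proof}

\begin{observation}\label{obs:tight}
For all $d,q\ge1$ there are a class of VC-dimension $d$ and a perturbation type $\U=\V$ with $\Rq(\cH)\le2q$ and $\Dq(\cH)>dq$.
\end{observation}

\begin{proof}
Let $X$ consist of a point $x$ and $q$ rows of $2d$ points each. Put $\U(x)=X$, and $\U(z)=\{z\}$ elsewhere. Let $\cH$ consist of the zero function and the indicators of the $d$-element subsets of single rows. Two random queries in each row detect a nonzero hypothesis with probability $3/4$. On the zero function, a deterministic test must query more than $d$ points of every row.
\end{proof}

\begin{remark}
Theorem~\ref{thm:derand} also applies to adversaries. Suppose that a randomized attack with $q$ queries outputs a point of $\V(x)$, and that this point is adversarial with probability at least $2/3$ whenever $h\in\cH^1_x$. For such $h$, more than half of the named leaves output adversarial points. A $\frac12$-net for the distribution of these outputs, taken for $\cH$ together with the two constant functions, contains one of them. So $O(dq\log^3(2q))$ queries suffice for an attack that never fails.
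\end{remark}

\subsection{Margin stars}

A small witness set cannot exist if there are many critical pairs and each query separates only a few of them.

\begin{definition}[Margin star]
A \emph{margin star} of size $p$ is a sequence of $p$ critical pairs at one point $x$ such that no point of $X$ separates more than $2^{d+4}$ of them. The \emph{margin star number} $s(\cH)$ is the supremum of the sizes of margin stars.
\end{definition}

\begin{theorem}\label{thm:star}
Let $s=s(\cH)$, and let $w_{\rm fin}$ be the supremum of $w(\cF)$ over the finite subclasses $\cF\subseteq\cH$. Then
\[
2^{-d-4}s\ \le\ w_{\rm fin}\ \le\ O\big(d\,(s+3)^3\log(s+3)\big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
A margin star lies in a finite subclass, and a witness set must separate all its pairs. This gives the first inequality. For the second, nets and the minimax theorem show that if witness sets are large, then some distribution on critical pairs is rarely separated by any one point. A sample of suitable size from this distribution is a margin star. The details are in Appendix~\ref{app:star}.
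\end{proof}

\begin{observation}\label{obs:plane}
Let $\cH$ be the class of halfplanes and let $\U=\V$ be the Euclidean unit discs. Then $s(\cH)=\infty$, so no randomized certifier exists.
\end{observation}

\begin{proof}
Take pairwise non-parallel unit vectors $u_1,\dots,u_p$. For small $\beta>0$, the pairs $(\ind{u_j\cdot z>1},\ind{u_j\cdot z>1-\beta})$ are critical at the origin. The $j$-th pair is separated only within a strip of width $\beta$ along a tangent of the unit circle. No three tangents are concurrent, so for small enough $\beta$ no three strips meet. Now apply Theorems~\ref{thm:star} and~\ref{thm:witness}.
\end{proof}

\section{Certification of Halfspaces under an Arbitrary Norm}\label{s:norms}

In this section $\cH$ is the class of halfspaces $z\mapsto\ind{a\cdot z>b}$ on $\reals^n$. Fix a norm with unit ball $B$ and dual norm $\|\cdot\|_*$. For a \emph{tolerance} $c\ge1$, let $\U(x)=x+B$ and $\V(x)=x+cB$, and write $\Rq(c)$ for the resulting value of $\Rq(\cH)$.

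\begin{definition}
The \emph{distortion} $\lambda$ of the dual norm is the infimum of all $\lambda'$ for which some random vector $Z\in\reals^n$ satisfies
\begin{equation}\label{eq:embed}
\|a\|_*\le\big(\Ex|a\cdot Z|^{1/2}\big)^2\le\lambda'\|a\|_*\qquad\text{for all }a\in\reals^n.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:norms}
The following hold for every norm on $\reals^n$.
\begin{enumerate}
\item For every $c\ge1$ we have $c\cdot\Rq(c)=\Omega(\lambda)$.
\item For every $\gamma\in(0,1]$ we have $\Rq((1+\gamma)\lambda)=O(\gamma^{-2})$, by a test that queries $x$ and independent noisy copies of $x$.
\end{enumerate}
Hence $\inf_{c\ge1}c\cdot\Rq(c)=\Theta(\lambda)$. A family of norms admits certification of halfspaces with bounded budget and bounded tolerance if and only if $\lambda$ is bounded on the family.
\end{theorem}

In particular, any adaptive test with $q$ queries and tolerance $c$ can be replaced by a constant number of noisy queries with tolerance $O(qc)$.

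\begin{proof}[Proof Sketch]
For the second part, \eqref{eq:embed} gives stable noise under which the probability of a label flip determines the distance to the boundary up to a factor $\lambda'$.

For the first part, large distortion gives two distributions $\mu_0,\mu_1$ on dual unit vectors such that every linear functional is much smaller on $\mu_1$ than on $\mu_0$. From samples of $\mu_0$ we build a short random normal vector, which defines a robust halfspace. Adding a long vector drawn from $\mu_1$ makes the halfspace vulnerable. On the span of the queries along a path of the test, the first vector masks the second. The details are in Appendix~\ref{app:norms}.
\end{proof}

\begin{corollary}\label{cor:lp}
For the $\ell_p$ norm with $2\le p\le\infty$ and $\gamma\in(0,1]$, we have $\Rq(1+\gamma)=O(\gamma^{-2})$ in every dimension. For $1\le p<2$ we have $\inf_cc\cdot\Rq(c)=\Theta(n^{1/p-1/2})$.
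\end{corollary}

\begin{proof}
Let $1/p+1/p'=1$. If $p\ge2$, a vector with independent symmetric $p'$-stable coordinates gives $\lambda=1$. If $p<2$, a Gaussian vector gives $\lambda\le n^{1/p-1/2}$. Conversely, let $Z$ satisfy \eqref{eq:embed} and let $\sigma$ be a uniform sign vector. Khintchine's inequality and the convexity of the $\ell_4$ norm give, for an absolute $c_0>0$,
\[
(\lambda' n^{1/p'})^{1/2}\ge\Ex|\sigma\cdot Z|^{1/2}\ge c_0\,\Ex\Big(\sum_iZ_i^2\Big)^{1/4}\ge c_0\Big(\sum_i(\Ex|Z_i|^{1/2})^4\Big)^{1/4}\ge c_0n^{1/4}.\qedhere
\]
\end{proof}

\section{Certification and Its Connection to Robust PAC Learning}\label{s:learning}

We first say what it means for a class to look like $\cH$ around each point.

\begin{definition}[Local models]
Let $\cG$ be a class on a domain $X'$ with perturbation types $\U',\V'$. We say that $\cG$ is \emph{locally modelled on $\cH$} if for every $x'\in X'$ there are a point $x\in X$ and a map $\phi:X\to X'$ such that
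\[
\phi(x)=x',\quad\phi(\U(x))=\U'(x'),\quad\phi(\V(x))=\V'(x'),\quad\text{and}\quad g\circ\phi\in\cH\ \text{ for all }g\in\cG.
\]
\end{definition}

Every subclass of $\cH$ is locally modelled on $\cH$. For another example, let $X'$ consist of disjoint copies of $X$, each with the original perturbation sets. If the members of $\cG$ restrict to members of $\cH$ on every copy, then $\cG$ is locally modelled on $\cH$. Learning $\cG$ always refers to $\U'$ and $\V'$.

\subsection{From certifiers to learners}

In the next theorem $\cH$ may have infinite VC-dimension.

\begin{theorem}\label{thm:upper}
Let $\cG$ be locally modelled on $\cH$, with $\vc(\cG)\le D$ and $D\ge1$. Suppose that $w(\cF)\le w$ for every finite $\cF\subseteq\cH$ with $\vc(\cF)\le D$. Then every robust ERM learns $\cG$ with
\[
O\left(\frac{D\log(w+2)+\log(1/\delta)}{\epsilon^2}\right)
\]
examples. If $\Rq(\cH)\le q$, the assumption holds with $\log(w+2)=O(q+\log(2D))$.
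\end{theorem}

\begin{proof}
Let $\Phi(S)=\sup_{g\in\cG}(\Lo^{\U'}_P(g)-\Lo^{\V'}_S(g))$. For an independent sample $S'$ of the same size $m$,
\[
\Ex\,\Phi(S)\le\Ex\sup_{g\in\cG}\big(\Lo^{\U'}_{S'}(g)-\Lo^{\V'}_S(g)\big).
\]
Generate $S$ and $S'$ by drawing $m$ pairs of examples and assigning the members of each pair by a fair coin. Condition on the pairs. Choose a finite $\cG_0\subseteq\cG$ that realizes every joint pattern of the two losses on these $2m$ examples.

Consider one example $(x',y)$, with its point $x$ and map $\phi$. The class $\cF=\{g\circ\phi:g\in\cG_0\}$ is a finite subclass of $\cH$ of VC-dimension at most $D$. So it has a witness set $W$ at $x$ with $|W|\le w$. For $g\in\cG_0$, put $\kappa(g,x',y)=1$ if $g(x')\ne y$, or if $g\circ\phi$ agrees on $W$ with some member of $\cF^1_x$. Put $\kappa(g,x',y)=0$ otherwise. Since $W$ is a witness set,
\[
\ell^{\U'}(g,x',y)\le\kappa(g,x',y)\le\ell^{\V'}(g,x',y).
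\]
The value of $\kappa$ depends on $g$ only through its labels on $\{x'\}\cup\phi(W)$. If the functions $\kappa(g,\cdot)$ shatter $t\ge D$ of the examples, Sauer's lemma gives $2^t\le(et(w+1)/D)^D$. Their VC-dimension is therefore $O(D\log(w+2))$.

Replacing both losses by $\kappa$ can only increase the supremum, and $\kappa$ does not depend on the coins. The bound on Rademacher averages gives $\Ex\,\Phi(S)=O(\sqrt{D\log(w+2)/m})$. By McDiarmid's inequality, the stated sample size ensures $\Phi(S)\le\epsilon/3$ with probability at least $1-\delta/2$.

Fix $g^*$ whose loss $\Lo^{\V'}_P$ is within $\epsilon/3$ of the infimum. A robust ERM $\hat g$ satisfies $\Lo^{\U'}_P(\hat g)\le\Lo^{\V'}_S(g^*)+\Phi(S)$. Hoeffding's inequality for $g^*$ proves the first claim. The second follows by applying Theorem~\ref{thm:witness} to $\cF$.
\end{proof}

An adversary that always finds an adversarial point when one exists yields a test. So for $\cG=\cH$, Theorem~\ref{thm:upper} extends the learning theorem of \citet{APU20}. It needs no compression scheme, and it allows randomized algorithms that query anywhere and never produce an adversarial point.

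\subsection{From margin stars to hard learning problems}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Suppose that $s(\cH)\ge2^{k+1}$ for an integer $k\ge1$, and let $D\ge10d$. There is a class $\cG$, locally modelled on $\cH$ and with $\vc(\cG)\le D$, for which proper robust learning in the realizable case with $\epsilon\le1/8$ and $\delta<1/7$ needs more than $\lfloor D/(10d)\rfloor\,k/(16\epsilon)$ examples.
\item If $s(\cH)=\infty$, some class locally modelled on $\cH$ has VC-dimension less than $10d$ and is not properly robustly learnable, even in the realizable case.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a margin star of size $2^{k+1}$ at a point $x$. In at least half of its pairs, the robust member gives $x$ the same label $y$. Index $2^k$ such pairs as $(h^0_\sigma,h^1_\sigma)$ with $\sigma\in\{0,1\}^k$.

A \emph{block} consists of $2k$ copies of $X$, indexed by $(i,b)\in[k]\times\{0,1\}$. On the block, let $g_\sigma$ be equal to $h^0_\sigma$ on each copy $(i,\sigma_i)$, and to $h^1_\sigma$ on each copy $(i,1-\sigma_i)$.

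We claim that the functions $g_\sigma$ have VC-dimension less than $10d$. Take $10d$ points of the block, which are copies of points $z_1,\dots,z_{10d}\in X$. At most $10d\cdot2^{d+4}$ pairs are separated by some $z_l$. For every other $\sigma$, the pattern of $g_\sigma$ on our points is the pattern of $h^0_\sigma\in\cH$ on $z_1,\dots,z_{10d}$. So the number of patterns is at most
\begin{equation}\label{eq:count}
(10e)^d+10d\cdot2^{d+4}<2^{10d}.
\end{equation}

\emph{Part 1.} Take $t=\lfloor D/(10d)\rfloor$ disjoint blocks, and let a member of $\cG$ choose some $g_\sigma$ on each block independently. Add one extra copy of $X$, on which all members of $\cG$ equal one fixed $h^0_\sigma$. Then $\cG$ is locally modelled on $\cH$ and $\vc(\cG)\le D$. Its members are indexed by $\sigma\in\{0,1\}^N$ with $N=tk$, and the copies in the blocks are indexed by $[N]\times\{0,1\}$.

Let $P_\sigma$ always give the label $y$. It puts mass $8\epsilon/N$ on the point $x$ of copy $(i,\sigma_i)$ for each $i\in[N]$, and the remaining mass on the point $x$ of the extra copy. The member indexed by $\sigma$ has $\V'$-loss zero. The member indexed by $\hat\sigma$ has $\U'$-loss $8\epsilon\rho$, where $\rho$ is the fraction of coordinates in which $\hat\sigma$ and $\sigma$ differ.

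Draw $\sigma$ uniformly. A sample of size at most $N/(16\epsilon)$ reveals at most $N/2$ coordinates in expectation, and the others remain uniform. Hence every proper learner has $\Ex\rho\ge1/4$, and so $\Pr[\rho>1/8]\ge1/7$. For some $\sigma$ its loss therefore exceeds $\epsilon$ with probability at least $1/7$.

\emph{Part 2.} Take one block for every $k$. On each block fix a default function, equal on all copies to one vulnerable member of that block's star. A member of $\cG$ is some $g_\sigma$ on one block and the default on all other blocks.

A set that meets two blocks is not shattered, since no member differs from the default on both. Within one block, the pattern of the default is already counted in the first term of \eqref{eq:count}. So $\vc(\cG)<10d$. Now use the distributions $P_\sigma$ on the $k$-th block with $\epsilon=1/8$, for which no extra copy is needed. Members that belong to other blocks have loss one. The argument of Part 1 shows that more than $k/2$ examples are needed, and $k$ is arbitrary.
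\end{proof}

\subsection{The equivalence}

Call $\cH$ \emph{closed} if the evaluation maps $h\mapsto h(z)$, for $z\in X$, form a closed subset of $\{0,1\}^{\cH}$ in the product topology. This holds whenever $X$ or $\cH$ is finite.

\begin{theorem}\label{thm:main}
For a class $\cH$ of finite VC-dimension and any perturbation types $\U\subseteq\V$, the following are equivalent.
\begin{enumerate}
\item[(a)] The finite subclasses $\cF\subseteq\cH$ are certifiable within a common budget: $\sup_\cF\Rq(\cF)<\infty$.
\item[(b)] The finite subclasses have witness sets of bounded size: $w_{\rm fin}<\infty$.
\item[(c)] The margin star number $s=s(\cH)$ is finite.
\item[(d)] Every VC-class locally modelled on $\cH$ is agnostically learned by every robust ERM.
\item[(e)] Every VC-class locally modelled on $\cH$ is properly robustly learnable in the realizable case.
\end{enumerate}
Certifiability of $\cH$ implies these conditions, and it is equivalent to them if $\cH$ is closed.

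Moreover, let $0<s<\infty$ and $D\ge10d$, and let $\epsilon=\delta=1/8$. The largest proper sample complexity of a class locally modelled on $\cH$ with VC-dimension at most $D$ lies between $\Omega\big(\frac Dd\log s\big)$ and $O(D\log s)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:witness} and $\Rq\le w$ give (a)$\Leftrightarrow$(b). Theorem~\ref{thm:star} gives (b)$\Leftrightarrow$(c). Theorem~\ref{thm:upper} gives (b)$\Rightarrow$(d), the implication (d)$\Rightarrow$(e) is immediate, and Theorem~\ref{thm:lower} gives (e)$\Rightarrow$(c).

Certifiability of $\cH$ implies (a) by Observation~\ref{obs:pointwise}. Suppose that $\cH$ is closed and (b) holds, and fix $x$. The $w_{\rm fin}$-tuples of evaluation maps form a compact space. For each critical pair at $x$, the tuples that separate it form a closed set. By (b), any finitely many of these sets intersect, so all of them do. Hence $w(\cH)=w_{\rm fin}$.

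For the last claim, repeating one critical pair shows that $s\ge2^{d+4}$. Theorem~\ref{thm:star} then gives $\log(w_{\rm fin}+2)=O(\log s)$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

For example, consider VC-classes whose members are halfplanes on each of many copies of the plane. Under $\ell_1$ or $\ell_\infty$ perturbations all of them are properly robustly learnable, since the four corners of the ball form a witness set. Under $\ell_2$ perturbations some of them are not, by Observation~\ref{obs:plane}. With any tolerance $c>1$ all of them are again, by Corollary~\ref{cor:lp}.

\begin{remark}
For classes that are not closed, the passage to finite subclasses in (a) is needed. Let $\cH=\{\ind{0<z<t}:t\in[0,1]\}$ on $\reals$. Let $\U(0)=\V(0)=[-1,1]$, with trivial perturbation sets elsewhere. Every finite subclass has a witness set of size at most one, but $\cH$ has no finite witness set at $0$. The missing query is the limit of the points $z\downarrow0$.
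\end{remark}

\section{Conclusion}

For VC-classes, certification is possible exactly when there are witness sets of bounded size. Up to the passage to finite subclasses, this is also exactly the local condition that guarantees proper robust learning.

Some quantitative gaps remain. The two sample complexity bounds in Theorem~\ref{thm:main} differ by a factor $d$, and we do not know whether the logarithms in Theorem~\ref{thm:derand} are needed. Our bounds relate the size of witness sets to the number of adaptive queries only up to an exponential. For halfspaces we determined the best product of budget and tolerance, but not the best budget at each fixed tolerance.

\begin{thebibliography}{99}\small

\bibitem[Alon and Kleitman(1992)]{AK92}
N.~Alon and D.~J. Kleitman. Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem. \emph{Advances in Mathematics}, 96, 1992.

\bibitem[Andoni et~al.(2018)]{AKR18}
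A.~Andoni, R.~Krauthgamer, and I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM Journal on Computing}, 47, 2018.

\bibitem[Anthony and Shawe-Taylor(1993)]{AST93}
M.~Anthony and J.~Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 47, 1993.

\bibitem[Ashtiani et~al.(2020)]{APU20}
H.~Ashtiani, V.~Pathak, and R.~Urner. Black-box certification and learning under adversarial perturbations. In \emph{ICML}, 2020. arXiv:2006.16520.

\bibitem[Ashtiani et~al.(2023)]{APU23}
H.~Ashtiani, V.~Pathak, and R.~Urner. Adversarially robust learning with tolerance. In \emph{ALT}, 2023.

\bibitem[Assouad(1983)]{Assouad83}
P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33, 1983.

\bibitem[Attias et~al.(2022)]{AKM22}
I.~Attias, A.~Kontorovich, and Y.~Mansour. Improved generalization bounds for adversarially robust learning. \emph{JMLR}, 23, 2022.

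\bibitem[Bhattacharjee et~al.(2023)]{BHKYC23}
R.~Bhattacharjee, M.~Hopkins, A.~Kumar, H.~Yu, and K.~Chaudhuri. Robust empirical risk minimization with tolerance. In \emph{ALT}, 2023.

\bibitem[Blumer et~al.(1989)]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Cohen et~al.(2019)]{CRK19}
J.~M. Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.

\bibitem[Cucker et~al.(1995)]{CKKLW95}
F.~Cucker, M.~Karpinski, P.~Koiran, T.~Lickteig, and K.~Werther. On real Turing machines that toss coins. In \emph{STOC}, 1995.

\bibitem[G{\l}uch and Urbanke(2021)]{GU21}
G.~G{\l}uch and R.~Urbanke. Query complexity of adversarial attacks. In \emph{ICML}, 2021.

\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

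\bibitem[Hanneke and Yang(2015)]{HY15}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.

\bibitem[Haussler and Welzl(1987)]{HW87}
D.~Haussler and E.~Welzl. Epsilon-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[Indyk(2006)]{Indyk06}
P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{Journal of the ACM}, 53, 2006.

\bibitem[Lindenstrauss and Pe{\l}czy\'nski(1968)]{LP68}
J.~Lindenstrauss and A.~Pe{\l}czy\'nski. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. \emph{Studia Mathematica}, 29, 1968.

\bibitem[Lowd and Meek(2005)]{LM05}
D.~Lowd and C.~Meek. Adversarial learning. In \emph{KDD}, 2005.

\bibitem[Matou\v{s}ek(2004)]{Matousek04}
J.~Matou\v{s}ek. Bounded VC-dimension implies a fractional Helly theorem. \emph{Discrete \& Computational Geometry}, 31, 2004.

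\bibitem[Meyer auf der Heide(1985)]{MadH85}
F.~Meyer auf der Heide. Simulating probabilistic by deterministic algebraic computation trees. \emph{Theoretical Computer Science}, 41, 1985.

\bibitem[Montasser(2026)]{Montasser26}
O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Montasser et~al.(2019)]{MHS19}
O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

\bibitem[Nelson et~al.(2012)]{Nelson12}
B.~Nelson, B.~I.~P. Rubinstein, L.~Huang, A.~D. Joseph, S.~J. Lee, S.~Rao, and J.~D. Tygar. Query strategies for evading convex-inducing classifiers. \emph{JMLR}, 13, 2012.

\bibitem[Samorodnitsky and Taqqu(1994)]{ST94}
G.~Samorodnitsky and M.~S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem[Schulman(1992)]{Schulman92}
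L.~J. Schulman. Communication on noisy channels: a coding theorem for computation. In \emph{FOCS}, 1992.

\bibitem[Vershynin(2018)]{Vershynin18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:star}}\label{app:star}

The first inequality was proved in the text. For the second, fix a finite $\cF\subseteq\cH$ and a point $x$ at which $\cF$ has a critical pair.

Consider the game in which one player picks a point, the other picks a critical pair of $\cF$ at $x$, and the first player wins if the point separates the pair. Points that receive the same labels from all members of $\cF$ are interchangeable, so the game is finite. Every pair is separated by some point, so the value is positive. Write it as $1/\tau$. The minimax theorem gives two distributions.
\begin{itemize}
\item A distribution $\nu$ on points separates every critical pair with probability at least $1/\tau$. A $(1/\tau)$-net for $\nu$ is a witness set of size $O(d\tau\log(2\tau))$.
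\item A distribution $\pi$ on critical pairs is separated by each point with probability at most $1/\tau$.
\end{itemize}
It remains to show that $\tau\le(s+3)^3$. Let $p=\lfloor\tau^{1/3}\rfloor$. We may assume $p\ge3$, and it suffices to find a margin star of size $p$.

Put $M=p^3$ and $r=2^{d+4}$. Let $d^*<2^{d+1}$ be the dual VC-dimension of $\cH$, so that $r\ge8d^*+2$. Draw $M$ pairs independently from $\pi$, and consider two events:
\begin{itemize}
\item $E_1$: some point separates at least $r$ of the first $p$ pairs;
\item $E_2$: some point separates at least $r$ of the first $p$ pairs and at most $p+1$ pairs in total.
\end{itemize}
On $E_1$, choose such a point as a function of the first $p$ pairs. The expected number of remaining pairs that it separates is at most $M/\tau\le1$. By Markov's inequality, it separates at most one of them with probability at least $1/2$. Hence $\Pr[E_1]\le2\Pr[E_2]$.

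To bound $\Pr[E_2]$, fix the $M$ pairs and order them uniformly at random. The set of pairs separated by a point is determined by the labels that $2M$ hypotheses give to that point. By Sauer's lemma for the dual class, there are at most $(2M+1)^{d^*}\le p^{4d^*}$ such sets. A fixed set of size at most $p+1$ has at least $r$ members among the first $p$ positions with probability at most
\[
(p+1)^r(p/M)^r\le p^{-r/2}.
\]
Therefore $\Pr[E_1]\le2p^{4d^*-r/2}\le2/p<1$. Outside $E_1$, the first $p$ pairs form a margin star. \qed

\section{Proof of Theorem~\ref{thm:norms}}\label{app:norms}

\subsection{The certifier}

Take $Z$ satisfying \eqref{eq:embed} with $\lambda'\le(1+\gamma/3)\lambda$, and put $\sigma(a)=(\Ex|a\cdot Z|^{1/2})^2$. There is a symmetric $\frac12$-stable random vector $Y$ with $\Ex e^{i\,a\cdot Y}=\exp(-\Ex|a\cdot Z|^{1/2})$ \citep[Chapter~2]{ST94}. Thus $a\cdot Y$ is distributed as $\sigma(a)\xi$, where $\xi$ is a fixed symmetric variable with a positive continuous density.

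Let $h(z)=\ind{a\cdot z>b}$. If $a=0$, the label never changes. Otherwise
\[
\Pr[h(x+Y)\ne h(x)]=\Pr\big[\xi>|b-a\cdot x|/\sigma(a)\big].
\]
If $h$ is vulnerable at $x$, then $|b-a\cdot x|\le\|a\|_*\le\sigma(a)$, and this probability is at least $\Pr[\xi>1]$. If $h$ is robust at $x$ with $c=(1+\gamma)\lambda$, then $|b-a\cdot x|\ge c\|a\|_*\ge(1+\gamma/2)\sigma(a)$, and it is at most $\Pr[\xi>1+\gamma/2]$. The two bounds differ by $\Omega(\gamma)$, so $O(\gamma^{-2})$ independent queries give a test.

\subsection{A test yields a separating functional}

Put $\eta=1/20$ and $\psi_z(a)=|a\cdot z|^{1/2}$. Both robust and vulnerable halfspaces exist, so $\Rq(c)\ge1$.

\begin{lemma}\label{lem:functional}
There is an absolute constant $C_2>1$ with the following property. Suppose that $\Rq(c)\le q$, and let $K=C_2cq$. For any finitely supported distributions $\mu_0,\mu_1$ on $\{a:\|a\|_*=1\}$ there is a $z$ with
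\[
\Ex_{\mu_0}\psi_z<\sqrt K\;\Ex_{\mu_1}\psi_z .
\]
\end{lemma}

\begin{proof}
Suppose instead that
\begin{equation}\label{eq:dom}
\Ex_{\mu_1}\psi_z\le K^{-1/2}\,\Ex_{\mu_0}\psi_z\qquad\text{for all }z.
\end{equation}
We run the test at $x=0$ on the halfspaces $h_a(z)=\ind{a\cdot z>c}$. Such a halfspace is robust if $\|a\|_*\le1$ and vulnerable if $\|a\|_*>c$.

\medskip\noindent\emph{Step 1: two random halfspaces.}
For $j\ge1$ let $M_j=Cqj2^j$ and $\beta_j=\eta/(2j^2)$, where $C$ is a large absolute integer. Independently draw \emph{atoms} $a_{ji}\sim\mu_0$ and standard Gaussians $g_{ji}$ for $i\le M_j$, and draw $u\sim\mu_1$. Put
\[
N=\sum_{j\ge1}\frac{\beta_j}{M_j}\sum_{i\le M_j}g_{ji}a_{ji},\qquad
Q(z)=\sum_{j\ge1}\frac{\beta_j^2}{M_j^2}\sum_{i\le M_j}(a_{ji}\cdot z)^2 .
\]
Given the atoms, $N$ is a centered Gaussian vector, and $N\cdot z$ has variance $Q(z)$. Since $\Ex\|N\|_*\le\sum_j\beta_j\le\eta$, we have $\|N\|_*\le1$ with probability at least $1-\eta$. In that case $\|N+3cu\|_*>c$. Hence
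\begin{equation}\label{eq:adv}
\Pr[\text{output }0\text{ on }h_N]-\Pr[\text{output }0\text{ on }h_{N+3cu}]\ge\tfrac13-2\eta .
\end{equation}
By averaging, \eqref{eq:adv} holds for some deterministic tree of depth at most $q$. Fix this tree. For each of its at most $2^q$ leaves, call the span of the queries on the path to that leaf a \emph{leaf space}. Every leaf space has dimension at most $q$.

\medskip\noindent\emph{Step 2: the variance is large on every leaf space.}
Let $\mathcal A$ be the family of sets $\{a:|a\cdot z|>\theta\}$, where $\theta\ge0$ and $z$ lies in a leaf space. For a fixed leaf, each such set is a union of two halfspaces in at most $q$ fixed linear coordinates. So for $2M\ge q+1$, the number of patterns of $\mathcal A$ on $2M$ points satisfies
\[
\Pi(2M)\le2^q\,\big(2eM/(q+1)\big)^{2q+2}.
\]
We use Vapnik's relative deviation bound \citep{AST93}. For the empirical distribution $\hat\mu$ of $M$ independent draws from $\mu_0$, it states that
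\[
\Pr\Big[\exists A\in\mathcal A:\ \mu_0(A)-\hat\mu(A)>\alpha\sqrt{\mu_0(A)}\Big]\le4\,\Pi(2M)\,e^{-\alpha^2M/4}.
\]
Apply it with $M=M_j$ and $\alpha=2^{-j/2-1}$. We have $\log\Pi(2M_j)=O(q(j+\log C))$ and $\alpha^2M_j/4=Cqj/16$. For large $C$ the right side is therefore at most $\eta2^{-j}$.

So with probability at least $1-\eta$ the atoms are \emph{good}, in the following sense: for every $j$, every $A\in\mathcal A$ with $\mu_0(A)\ge2^{-j}$ contains at least $M_j2^{-j-1}\ge q$ of the atoms $a_{j1},\dots,a_{jM_j}$. Fix good atoms.

Let $z$ lie in a leaf space, and put
\[
\theta_j=\frac{M_j}{\beta_j}\sqrt{Q(z)/q}=\frac{2C}{\eta}\,j^32^j\sqrt{qQ(z)} .
\]
Then $\mu_0(|a\cdot z|>\theta_j)<2^{-j}$. Otherwise $q$ atoms of level $j$ would satisfy $|a_{ji}\cdot z|>\theta_j$, giving $Q(z)>q(\beta_j\theta_j/M_j)^2=Q(z)$. Summing over the levels, we obtain an absolute constant $C_1\ge1$ with
\[
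\Ex_{\mu_0}\psi_z\le\sum_{j\ge1}2^{1-j}\theta_j^{1/2}\le C_1\,(qQ(z))^{1/4}.
\]
Together with \eqref{eq:dom}, every $z$ in a leaf space satisfies
\begin{equation}\label{eq:small}
\Ex_{u\sim\mu_1}|u\cdot z|^{1/2}\le C_1K^{-1/2}(qQ(z))^{1/4}.
\end{equation}
In particular, for such $z$, if $Q(z)=0$ then $u\cdot z=0$ for all $u$ in the support of $\mu_1$.

\medskip\noindent\emph{Step 3: the shift is small on the leaf space that is reached.}
For a leaf space $L$, let $\Delta_L(u)=\sup\{u\cdot z:z\in L,\ Q(z)\le1\}$. Choose a complement in $L$ of the subspace $\{z\in L:Q(z)=0\}$. Let $z$ be a standard Gaussian vector in this complement, with respect to the inner product defined by $Q$. Then $\Ex Q(z)\le q$, and $u\cdot z$ is Gaussian with variance $\Delta_L(u)^2$. A standard Gaussian $g$ has $\Ex|g|^{1/2}\ge1/2$. Averaging \eqref{eq:small} over $z$ therefore gives
\[
\Ex_u\,\Delta_L(u)^{1/2}\le2C_1\sqrt{q/K}.
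\]
Let $L(N)$ be the leaf space reached on $h_N$. It is independent of $u$. By Markov's inequality,
\begin{equation}\label{eq:stop}
\Pr\big[3c\,\Delta_{L(N)}(u)>\eta\big]\le2C_1\sqrt{\frac{3cq}{\eta K}}=\eta,
\end{equation}
where we have set $C_2=12C_1^2/\eta^3$.

\medskip\noindent\emph{Step 4: the tree does not notice the shift.}
Fix $u$ as well, and let $a$ be either $N$ or $N+3cu$. Let $z_1,z_2,\dots$ be the queries made on $h_a$, and consider the real values $v_i=a\cdot z_i$. The values $v_1,\dots,v_{i-1}$ determine $z_1,\dots,z_i$.

Let $z_i^\perp$ be obtained from $z_i$ by Gram--Schmidt orthogonalization against the earlier queries, with respect to $Q$. Given the earlier values, observing $v_i$ is equivalent to observing $a\cdot z_i^\perp$. This variable is conditionally Gaussian with variance $Q(z_i^\perp)$. Its mean is $0$ if $a=N$, and $3c\,u\cdot z_i^\perp$ if $a=N+3cu$. Put
\[
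\delta_i=3c\,(u\cdot z_i^\perp)\big/\sqrt{Q(z_i^\perp)} .
\]
If the denominator vanishes, so does the numerator by Step 2, and we put $\delta_i=0$. Along a path with leaf space $L$ we have $\sum_i\delta_i^2=(3c\,\Delta_L(u))^2$.

Each $\delta_i$ is known before $v_i$ is observed. Abort the run just before the first query at which $\delta_1^2+\dots+\delta_i^2>\eta^2$. By the chain rule, the Kullback--Leibler divergence between the two distributions of the truncated run is at most $\eta^2/2$. By Pinsker's inequality, their total variation distance is at most $\eta/2$. Applied to the event that the run is not aborted and outputs $0$, this gives
\[
\Pr[\text{output }0\text{ on }h_{N+3cu}]\ge\Pr[\text{output }0\text{ on }h_N]-\Pr\big[3c\,\Delta_{L(N)}(u)>\eta\big]-\eta/2 .
\]
Average over $u$ using \eqref{eq:stop}, and then over the atoms, which are good with probability at least $1-\eta$. The left side of \eqref{eq:adv} is then at most $5\eta/2$. For $\eta=1/20$ this is less than $1/3-2\eta$, a contradiction.
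\end{proof}

\subsection{From separating functionals to an embedding}

The last step is the classical duality for embeddings into $L_p$ \citep{LP68}. Let $q=\Rq(c)<\infty$, and let $K$ be as in Lemma~\ref{lem:functional}. Let $F$ be a finite subset of the dual unit sphere such that every dual unit vector is within $\|\cdot\|_*$-distance $1/(16K)$ of $F$.

The vectors $(\Ex\psi_Z(a))_{a\in F}$, for finitely supported $Z$, form a convex cone in $\reals^F$. We claim that this cone meets the open box $(1,\sqrt K)^F$. If not, some nonzero $y\in\reals^F$ has nonpositive inner product with the cone and nonnegative inner product with the closed box. Write $y=y^+-y^-$ in terms of its positive and negative parts.

The corner of the box that equals $1$ where $y>0$ and $\sqrt K$ elsewhere shows that $\|y^+\|_1\ge\sqrt K\|y^-\|_1$. In particular $y^+\ne0$. Normalize $y^+$ and $y^-$ to distributions $\mu_1$ and $\mu_0$, choosing $\mu_0$ arbitrarily if $y^-=0$. For every $z$, the condition on the cone gives $\|y^+\|_1\Ex_{\mu_1}\psi_z\le\|y^-\|_1\Ex_{\mu_0}\psi_z$. Hence $\sqrt K\,\Ex_{\mu_1}\psi_z\le\Ex_{\mu_0}\psi_z$ for every $z$, which contradicts Lemma~\ref{lem:functional}.

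So there is a finitely supported $Z$ for which $\Psi(a)=\Ex|a\cdot Z|^{1/2}$ lies in $[1,\sqrt K]$ on $F$. The function $\Psi$ is continuous, subadditive and homogeneous of degree $1/2$. Its maximum $\Psi_{\max}$ on the dual unit sphere satisfies
\[
\Psi_{\max}\le\sqrt K+\Psi_{\max}/(4\sqrt K),
\]
so $\Psi_{\max}\le2\sqrt K$. Its minimum on the sphere is at least $1-\Psi_{\max}/(4\sqrt K)\ge1/2$. Thus $4Z$ satisfies \eqref{eq:embed} with $\lambda'=16K$, and $\lambda\le16C_2\,c\,\Rq(c)$. \qed

\end{document}
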